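\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumptions}
\newcommand{\pf}{\par\noindent\textit{Proof:} }
\newcommand{\carre}{\hfill$\Box$}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Nearly Tight Lower Bounds for Online Network Resource Reservation with Censored Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An administrator reserves server resources over $T$ slots under a long-term budget on blocking and transfer costs. Regret is measured against the best fixed reservation, pure or mixed, that meets the budget in every window of $K$ slots. The known policies for this problem observe all job requests. We determine, up to logarithmic factors, how small the regret and the constraint violation can be made with probability $9/10$ when the number of blocked jobs is not observed. For a fixed network and requests that do not react to the policy, the worst-case rate is $K+K^{1/4}\sqrt T$. The lower bound holds on one server with four reservation levels, where we also find the whole trade-off between regret and violation. If the requests may react to past reservations, the rate is $\sqrt T$ for $K=1$ but $K+T^{2/3}$ for every $K\ge2$. Job transfers among $O(\log T)$ servers force the latter rate against the mixed benchmark even if the requests do not react. Policies that know $K$ and $T$ attain these rates with no cumulative violation.
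\end{abstract}

\section{Introduction}

In online optimization with long-term constraints, a decision maker faces an arbitrary input sequence and must keep a cumulative cost within a budget. A policy is judged by its regret and by its cumulative constraint violation. In general, no policy can compete with a fixed action that meets the budget only over the whole horizon $T$ \cite{mty}. Liakopoulos et al.\ \cite{cold} therefore introduced the \textit{$K$-benchmark}, which must meet the budget in every window of $K$ slots. The case $K=1$ is the benchmark of \cite{ny}.

Sid-Ali et al.\ \cite{src} applied this notion to a network of servers with known reservation costs, in which jobs can be transferred after the requests arrive. With the best step sizes, their stated bounds on regret and violation are both $O(\sqrt{KT}+K^2)$. The revised analysis in \cite{src2} yields $O(K^{1/3}T^{2/3})$, as does \cite{cold}. These policies, like the one in \cite{ewa}, read the whole request vector in every slot. In particular, they count the jobs that the network turned away.

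We ask how far these results can be improved in two respects at once, namely a smaller bound and less feedback. In our model the requests are \textit{censored}: the administrator learns that jobs were blocked, but not how many. The violation is then invisible unless extra resources are reserved to measure it. Table \ref{tab} gives the answer. For oblivious requests, which do not react to the policy, the term $\sqrt{KT}$ can be lowered to $K+K^{1/4}\sqrt T$ despite censoring, and under censoring it can be lowered no further. For adaptive requests, censoring makes $\sqrt{KT}$ unattainable already at $K=2$. Finally, job transfers separate the pure and the mixed benchmarks, which receive essentially the same bound in \cite{src}.

\begin{table}[ht]
\caption{Worst-case value of $\max\{$regret, violation$\}$ attainable with probability $9/10$ under censoring, up to factors polynomial in $\log T$. In a growing network, $\log|\cR|$, the cost bound $\Theta$ and the inverse budget $1/v$ may be polynomial in $\log T$.}
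\label{tab}
\centering
\begin{tabular}{llll}
\hline
Requests & Network & Benchmark & Rate\\
\hline
oblivious & fixed & either & $K+K^{1/4}\sqrt T$\\
adaptive, $K=1$ & fixed & either & $\sqrt T$\\
adaptive, $K\ge2$ & fixed & either & $K+T^{2/3}$\\
oblivious & growing & pure & $K+K^{1/4}\sqrt T$\\
oblivious & growing & mixed & $K+T^{2/3}$\\
\hline
\end{tabular}
\end{table}

The exponent $1/4$ arises as follows. It takes about $K$ measurements to tell a random $K$-periodic request pattern that is exactly on budget from one with $\sqrt K$ extra jobs per period. A policy with regret $r$ can thus examine about $r/K$ patterns. An unexamined pattern may last $TK/r$ slots and hide a violation of $\sqrt K\,T/r$. This equals $r$ when $r=K^{1/4}\sqrt T$.

The closest results with limited feedback use other observation models. Braverman et al.\ \cite{brav} obtain regret of order $\sqrt{KT}$, up to logarithms, for bandits with a knapsack, where the consumption is observed. Aggarwal \cite{agg} treats $K=1$ with free but noisy constraint values, and proves that regret $O(\sqrt T)$ forces violation $\Omega(\sqrt{T\log T})$. As noted there, an unknown additive constant matters in a constraint but not in a loss. Accordingly, the unconstrained newsvendor problem has regret of order $\sqrt T$, up to logarithms, under censored demand \cite{lmn}. Our trade-off at $K=1$ has the form familiar from apple tasting \cite{apple}, and $T^{2/3}$ is the usual rate when observations are costly \cite{label,pm}. The term $K$ adapts the argument of \cite{mty}, a version of which appears for $K=T$ in \cite{src2}. We know of no earlier bounds for the $K$-benchmark under censoring.

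Section \ref{model-sec} describes the network and Section \ref{rand-sec} defines the performance criteria. Section \ref{algo-sec} gives two policies. Section \ref{per-sec} states the lower and upper bounds.

\section{Resource reservation with censored requests}
\label{model-sec}
We use the network of \cite{src}, with the transfer constraints written as in \cite{src2}. There are $N$ servers, and reservations and requests lie in $\cR=\prod_{n=1}^N\{1,\ldots,m_n\}$. Slot $t$ has four steps.
\begin{itemize}
\item \textbf{Reservation}: the administrator picks $A^t\in\cR$, at cost $C_R(A^t)=\sum_nf_n^R(A^t_n)$.
\item \textbf{Requests}: a vector $b^t\in\cR$ arrives.
\item \textbf{Transfers}: the network moves $\delta_{n,m}$ jobs from server $n$ to server $m$, and blocks the remaining excess.
\item \textbf{Feedback}: the administrator sees the transfers and, for each $n$, the value $\min\{A^t_n,b^t_n\}$ and whether any job of server $n$ was blocked. The blocking cost is not revealed.
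\end{itemize}
For a reservation $a$ and a request $b$, the transfers are nonnegative integers that minimize
\[
\sum_n\Big[\sum_{m\ne n}f_n^T(\delta_{n,m})+f_n^V\Big((b_n-a_n)^+-\sum_{m\ne n}\delta_{n,m}\Big)\Big]
\]
subject to $\sum_m\delta_{n,m}\le(b_n-a_n)^+$ and $\sum_n\delta_{n,m}\le(a_m-b_m)^+$. We call the minimum $C(a,b)$. Its time average should not exceed a budget $v$.

\section{Randomized policies and guarantees}
\label{rand-sec}
A policy chooses a distribution $P^t$ on $\cR$ and draws $A^t$ from it. The choice may depend on a private random seed and on past reservations and feedback. We write $C_R(P)$ and $C(P,b)$ for expected costs under $P$, and identify a reservation with its point mass. The requests are \textit{oblivious} if they are independent of the policy's randomness. They are \textit{adaptive} if $b^t$ may depend on $A^1,\ldots,A^{t-1}$.

Let $1\le K\le T$. A distribution $P$ is \textit{$K$-feasible} if
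\[
\sum_{s=t}^{t+K-1}C(P,b^s)\le Kv\quad\text{for }t=1,\ldots,T-K+1.
\]
The \textit{mixed benchmark} $P_*^K$ is a cheapest $K$-feasible distribution, and the \textit{pure benchmark} $A_K^*$ is a cheapest $K$-feasible reservation. The two regrets and the cumulative violation are
\begin{align*}
R_T^K&=\textstyle\sum_{t\le T}\big(C_R(P^t)-C_R(P_*^K)\big),\\
\bar R_T^K&=\textstyle\sum_{t\le T}\big(C_R(P^t)-C_R(A_K^*)\big)\le R_T^K,\\
\Upsilon_T&=\textstyle\sum_{t\le T}\big(C(P^t,b^t)-v\big).
\end{align*}
Given a benchmark and a class of request processes, a policy \textit{guarantees $(r,u)$} if, for each process in the class, with probability at least $9/10$ its regret is at most $r$ and $\Upsilon_T\le u$.

\begin{ass}
The policy knows the network, $v$, $K$ and $T$. The cost functions are nonnegative, with $f_n^V(0)=f_n^T(0)=0$. A constant $\Theta$ bounds $C_R$ and $C$, and $0<v\le\Theta$.
\end{ass}

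Hence the full reservation $\bar a=(m_1,\ldots,m_N)$ satisfies $C(\bar a,b)=0$, so it is a Slater point. It also reveals $b$.

\begin{rem}
Our lower bounds also cover realized costs, since the draws of $A^t$ can be made part of the seed. Our upper bounds pass to realized costs with an extra $O(\Theta\sqrt T)$, by Azuma's inequality. We make no claim about the signed expectations of regret and violation, in which rare negative values can cancel typical positive ones.
\end{rem}

\section{Online auditing approach}
\label{algo-sec}
For the algorithms and their analysis, we divide all costs and $v$ by $\Theta$, so that $\Theta=1$. Fix $0<\delta<1$ and set
\[
L=\log(6|\cR|T^2/\delta),\qquad \lambda=\log(3/\delta).
\]
Both policies form a \textit{planned} distribution $\hat P^t$. They use $P^t=\hat P^t$, except in \textit{audited} slots, where they reserve $\bar a$ to read $b^t$.

Algorithm \ref{alg1} runs exponential weights over a finite set of candidates. It audits each block of $K$ slots at a random precision, so that a candidate is deleted with probability roughly proportional to its violation in that block. Coarse audits are cheap and fine audits are rare. This idea is Levin's work investment strategy, used in property testing \cite{gold}.

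\begin{algorithm}[ht]
\caption{Audits at random precision}
\label{alg1}
Input: a finite set $\cQ$ of distributions containing $\bar a$, and $H\ge K$. Set $\beta=v/(2H)$. For each block $j=1,\ldots,\lfloor T/K\rfloor$ of $K$ consecutive slots:
\begin{itemize}
\item Let $w_j$ be the distribution on the undeleted $Q\in\cQ$ with $w_j(Q)\propto e^{-\beta jKC_R(Q)}$. Let $\bar Q_j=\sum_Qw_j(Q)Q$.
\item Declare the block \textit{safe} if the earlier safe blocks contain fewer than $(1+\lambda+\sum_{i<j}\omega_i)/\beta$ slots. Plan $\bar a$ in a safe block, and $\bar Q_j$ otherwise.
\item Draw $U_j$ uniformly from $[0,H]$. Set $\theta_j=U_j/K+H/T$ and $\nu_j=\lceil2L/\theta_j^2\rceil$. If $\theta_j>1$, audit nothing. Otherwise audit the whole block if $\nu_j\ge K$, and $\nu_j$ slots drawn uniformly with replacement if $\nu_j<K$.
\item After an audited block, delete each $Q$ for which the sample mean of $C(Q,b^t)-v$ exceeds $\theta_j/2$. Let $\omega_j$ be the $w_j$-mass deleted in this block.
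\end{itemize}
Plan $\bar a$ in the remaining slots.
\end{algorithm}

Adaptive clients could recognize a dense audit and change their requests during it. Algorithm \ref{alg2} therefore audits slots independently, as in label efficient prediction \cite{label}. It raises a spending cap only when the cap is known to be below the cost of the benchmark.

\begin{algorithm}[ht]
\caption{Independent audits with a rising cap}
\label{alg2}
Set $p=(L/T)^{1/3}$, $D=\lceil(K+7pT)/v\rceil$ and $\gamma_0=\min_aC_R(a)$. Audit slot $t$ if $I_t=1$, where the $I_t$ are independent Bernoulli$(p)$ variables. Repeat the following phase until slot $T$.
\begin{itemize}
\item Plan $\bar a$ for $D$ slots. Let $s$ be the index of the last of them, and set $\gamma=\gamma_0+D/s$.
\item For $t=s+1,\ldots,2s$, let $\hat P^t$ be the average of the vertices $Q$ of $\{P:C_R(P)\le\gamma\}$, with weights proportional to $\exp(-2p\sum_{s<i<t}I_iC(Q,b^i))$.
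\item As soon as $\sum_{s<i\le t}(I_iC(\hat P^i,b^i)/p-v)>K+4pT$, raise an \textit{alarm}: set $\gamma_0=\gamma$ and end the phase.
\end{itemize}
\end{algorithm}

\section{Performance analysis}
\label{per-sec}
We state the lower bounds first and then show that the two algorithms nearly attain them. The proofs are in the appendix. The letter $c$ denotes a positive absolute constant.

\subsection{Lower bounds}
Let $\mathcal N_0$ be the single server with
\[
m_1=4,\qquad f^R(a)=a^2,\qquad f^V(y)=y,\qquad v=2.
\]
The first two theorems concern the pure benchmark, so they also hold for the mixed one.

\begin{theo}
\label{th-obl}
Let $r,u\ge1$. If a policy on $\mathcal N_0$ guarantees $(r,u)$ for the pure benchmark and oblivious requests, then
\[
r+u\ge cK\quad\text{and}\quad r(r+u)\ge cT\sqrt{\min\{r,K\}}.
\]
In particular, $\max\{r,u\}=\Omega(K+K^{1/4}\sqrt T)$.
\end{theo}
\pf See Appendix \ref{app-obl}.

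\begin{theo}
\label{th-ada}
Let $K\ge2$ and $r,u\ge1$. If a policy on $\mathcal N_0$ guarantees $(r,u)$ for the pure benchmark and adaptive requests, then $r(r+u)^2\ge cT^2$. With Theorem \ref{th-obl}, this gives $\max\{r,u\}=\Omega(K+T^{2/3})$.
\end{theo}
\pf See Appendix \ref{app-ada}.

\begin{theo}
\label{th-net}
For every sufficiently large $T$, there is a network with $\lceil\log_2T\rceil+4$ servers, $|\cR|=O(T\log T)$, $\Theta=O(\log T)$, $v\ge\Theta/8$ and nondecreasing cost functions, one of them not convex, with the following property. For every $K$, a guarantee $(r,u)$ for the mixed benchmark and oblivious requests satisfies
\[
r+u\ge c\,T^{2/3}(\log T)^{-1/3}.
\]
\end{theo}
\pf See Appendix \ref{app-net}.

\subsection{Upper bounds}
\begin{theo}
\label{th-up1}
Let $\Theta=1$. Suppose that the requests are oblivious, or that they are adaptive and $K=1$. Put
\begin{align*}
r_0&=2H(\log|\cQ|+\lambda+2)/v,\\
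\bar M&=4\min\big\{\sqrt{LK}\,T/H,\;LT^2/H^2\big\}.
\end{align*}
With probability at least $1-\delta$, Algorithm \ref{alg1} has $\Upsilon_t\le0$ for all $t\le T$, and every $K$-feasible $Q\in\cQ$ satisfies
\[
\textstyle\sum_{t\le T}\big(C_R(P^t)-C_R(Q)\big)\le r_0+(2+\lambda)\bar M.
\]
\end{theo}
\pf See Appendix \ref{app-up1}.

For the pure benchmark we take $\cQ=\cR$. The bound then depends on the size of the network only through $\log|\cR|$, which gives the fourth row of Table \ref{tab}.

\begin{coro}
\label{coro}
Fix a network, let $T\ge2$, and let the requests be as in Theorem \ref{th-up1}. The following hold, with constants depending on the network.
\begin{enumerate}
\item A policy guarantees $(r,0)$, with
\[
r=O\big(K+(K\log T)^{1/4}\sqrt T\big)
\]
for the pure benchmark. For the mixed benchmark, the same holds with
\[
r=O\big(K\log T+K^{1/4}\sqrt T(\log T)^{3/4}\big).
\]
\item Suppose that the cheapest reservation is unique. If $r,u\ge1$ satisfy $r+u\ge K$ and $r(r+u)\ge T\sqrt{\min\{r,K\}}$, then a policy guarantees $(O(r\log T),O(u\log T))$ for both benchmarks.
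\end{enumerate}
\end{coro}
\pf See Appendix \ref{app-coro}.

Thus the two inequalities of Theorem \ref{th-obl} describe all attainable pairs on $\mathcal N_0$, up to a factor $O(\log T)$.

\begin{theo}
\label{th-up2}
Let $\Theta=1$ and $L\le T$, and let the requests be adaptive. With probability at least $1-\delta$, Algorithm \ref{alg2} has $\Upsilon_t\le0$ for all $t\le T$, and
\begin{align*}
R_T^K&\le2D(1+\log_2T)+3pT\\
&=O\big((K+L^{1/3}T^{2/3})\log(T)/v\big).
\end{align*}
\end{theo}
\pf See Appendix \ref{app-up2}.

\section{Conclusion}
Blocked jobs need not be counted to compete with the $K$-benchmark. On a fixed network with oblivious requests, the worst-case rate without this information is $K+K^{1/4}\sqrt T$, up to logarithms. It becomes $K+T^{2/3}$ if the requests adapt and $K\ge2$, or if the benchmark is mixed and the network grows. The logarithmic gaps remain open, and so does the question of whether Theorem \ref{th-net} holds with convex costs. We have not addressed running time. For the mixed benchmark, the set $\cQ$ that we use is exponential in $|\cR|$.

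\appendix
\subsection{Technical results}
We use the chain rule for the Kullback--Leibler divergence, the bound $\mathrm{KL}(\pi\|\pi')\le\sum_x(\pi(x)-\pi'(x))^2/\pi'(x)$, and Pinsker's inequality, which bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$.

\begin{lem}
\label{lem-mart}
Let $Y_i\in[0,1]$ be adapted variables with conditional means $\mu_i$, and let $x>0$. Each of the inequalities
\[
\sum_{i\le j}Y_i\le2\sum_{i\le j}\mu_i+x,\qquad\sum_{i\le j}\mu_i\le2\sum_{i\le j}Y_i+2x
\]
holds for all $j$ at once with probability at least $1-e^{-x}$.
\end{lem}
\pf On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum_{i\le j}(Y_i-2\mu_i)$ and $\exp\sum_{i\le j}(\mu_i/2-Y_i)$ are supermartingales. Apply Ville's maximal inequality. \carre

On $\mathcal N_0$ we only use requests $b^t=3+x_t$ with $x_t\in\{-1,0,1\}$. The reservation $1$ then gives the same feedback for every $x_t$. We call a slot with $A^t\ge2$ a \textit{probe}, and we let a probe reveal $x_t$, which determines the feedback. A sequence is \textit{calm} if its sum over any $K$ consecutive slots is at most $0$. Write $\rho=r+u$, $k=\lfloor K/2\rfloor$ and
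\[
S_t=\textstyle\sum_{i\le t}\E_{A\sim P^i}[A-1].
\]
A policy defines the following \textit{test}. Run the policy, and stop and reject, before drawing $A^t$, as soon as $S_t>r$. Accept if this never happens.

\begin{lem}
\label{lem-test}
Suppose that the policy guarantees $(r,u)$ for the pure benchmark and some class of processes. For every process of the above form in that class:
\begin{enumerate}
\item the test makes at most $r$ probes in expectation;
\item if the process is always calm, the test accepts with probability at least $9/10$;
\item the probability that the test accepts and $\sum_tx_t>\rho$ is at most $1/10$.
\end{enumerate}
\end{lem}
\pf The conditional probability of a probe in slot $t$ is at most $S_t-S_{t-1}$. These increments add up to at most $r$ over the executed slots, which gives 1). Next,
\[
C(a,b^t)-v\ge x_t-(a-1),
\]
with equality for $a=1$. On a calm sequence the benchmark is therefore $1$, and $\bar R_T^K\ge S_T$ because $a^2-1\ge a-1$. This gives 2). The display also yields $\Upsilon_T\ge\sum_tx_t-S_T$, which gives 3). \carre

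\subsection{Proof of Theorem \ref{th-obl}}
\label{app-obl}
\textit{The first inequality.} Consider the $K$-periodic sequence whose period consists of $k$ entries $1$, then $k$ entries $-1$, then a $0$ if $K$ is odd. It is calm, so $S_k\le r$ with probability at least $9/10$. The same is true for the sequence $x_t\equiv1$, which has the same first $k$ terms. On the latter sequence $C(a,b^t)-v=2-a$ and $A_K^*=2$. Hence
\[
\bar R_T^K+4\Upsilon_T=\textstyle\sum_t\E_{P^t}[(A-2)^2]\ge k-S_k.
\]
With probability at least $8/10$, both $S_k\le r$ and the guarantee hold. So $k\le2r+4u$, and $K\le9\rho$.

\textit{The second inequality for $k<16$.} Take $J=\lceil4r\rceil\le5r$ disjoint intervals of length $\lfloor T/J\rfloor$. On the calm sequence $x\equiv0$, the test probes one of them with probability at most $1/4$. Set $x_t=1$ on that interval. The test still accepts with probability at least $9/10-1/4$, so $\lfloor T/J\rfloor\le\rho$ by Lemma \ref{lem-test}. Thus $r\rho\ge T/10$, which suffices because $K\le31$.

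\textit{The second inequality for $k\ge16$.} Set $s=\min\{r,k\}$ and
\[
J=\Big\lceil\frac{16r}{s}\Big\rceil,\quad d=\Big\lfloor\frac{k}{4\sqrt s}\Big\rfloor,\quad q=\Big\lfloor\frac{T}{JK}\Big\rfloor-1.
\]
Then $J\le17r/s$ and $k/(8\sqrt s)\le d\le k/4$. We claim that
\begin{equation}
\label{eq-claim}
2dq-JK\le\rho.
\end{equation}
This is clear if $q\le0$, so let $q\ge1$.

Define an oblivious process $\mathbb P_0$ with $J$ epochs, followed by zeros up to slot $T$. For each epoch, independently, draw a \textit{pattern} of length $K$. It is a uniformly random arrangement of $k$ entries $1$ and $k$ entries $-1$, with a final $0$ if $K$ is odd. The epoch consists of $q$ copies of its pattern and then $K$ entries $-1$.

This process is calm. A window of $K$ slots meets the periodic part of at most one epoch. If it meets none, all its entries are nonpositive. Otherwise it contains $K-i$ consecutive entries of that part and $i$ padding entries $-1$. A full period sums to $0$, so the $K-i$ entries sum to at most $i$.

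By Lemma \ref{lem-test}, some epoch receives at most $r/J\le s/16$ probes in expectation under $\mathbb P_0$. Define $\mathbb P_1$ in the same way, except that the pattern of this epoch has $k+d$ entries $1$ and $k-d$ entries $-1$. Under $\mathbb P_1$ we always have $\sum_tx_t=2dq-JK$.

Abort the test when it attempts more than $k/2$ probes in this epoch. Under $\mathbb P_0$ this has probability at most $1/8$, by Markov's inequality. Condition on the seed and on the other patterns, whose law is the same in both processes. The conditional laws of the test's observations then differ only when it reads a new position among the first $2k$ positions of the special pattern. Suppose that $i$ entries $1$ and $j$ entries $-1$ have been read there, where $i+j\le k/2$. The new entry is $1$ with probability
\[
p_0=\frac{k-i}{2k-i-j}\quad\text{or}\quad p_1=\frac{k+d-i}{2k-i-j},
\]
respectively. The divergence of this step is at most
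\[
\frac{(p_0-p_1)^2}{p_1(1-p_1)}=\frac{d^2}{(k+d-i)(k-d-j)}\le\frac{8d^2}{k^2}\le\frac1{2s}.
\]
By the chain rule, the total divergence is at most $(s/16)/(2s)=1/32$. So the total variation distance is at most $1/8$. Under $\mathbb P_1$, the test therefore accepts without aborting with probability at least $9/10-1/8-1/8>1/10$. Lemma \ref{lem-test} now gives \eqref{eq-claim}.

Since $k\ge K/3$, we have $JK\le17K+51r$ and
\[
2dq\ge\frac{2dT}{JK}-4d\ge\frac{T\sqrt s}{204\,r}-K.
\]
Therefore $T\sqrt s/(204r)\le\rho+18K+51r\le214\rho$. The second inequality follows because $s\ge\min\{r,K\}/3$.

Finally, apply both inequalities with $r$ and $u$ replaced by their maximum $m$. The first gives $\min\{m,K\}=\Omega(K)$, and the second then gives $m^2=\Omega(T\sqrt K)$. \carre

\subsection{Proof of Theorem \ref{th-ada}}
\label{app-ada}
Let $\varepsilon=1/(12\sqrt r)$. It suffices to prove that $\varepsilon T\le208\rho$. This is immediate if $\varepsilon T<32$ or $r>T/50$, so assume neither.

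Consider the $K$-periodic sequence with period $(1,-1,\ldots,1,-1)$, completed by a $0$ if $K$ is odd. Its sum over any interval lies in $[-1,1]$. The adaptive process $\mathbb P_0$ consists of \textit{runs}. A run follows this sequence from a fresh uniformly random phase, and ends with the first probe made during it. Two padding entries $-1$ follow, and then a new run starts.

This process is always calm. A window of $K$ slots inside one run sums to $0$. A window that meets at most one run and contains padding sums to at most $0$. A window that meets $i\ge2$ runs sums to at most $i-2(i-1)\le0$.

The process $\mathbb P_1$ is the same, except that each entry of a run is overwritten by $1$ independently with probability $\varepsilon$. Probes of the padding reveal nothing, and the policy learns nothing about a run before the probe that ends it. Given the past observations, that probe has a fixed law $\pi$ under $\mathbb P_0$, with $\pi(1)=k/K\ge1/3$. Under $\mathbb P_1$ its law $\pi'$ is the mixture of $\pi$ and the point mass at $1$, with weights $1-\varepsilon$ and $\varepsilon$. Since $\pi'\ge\pi/2$,
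\[
\mathrm{KL}(\pi\|\pi')\le2\varepsilon^2\big(1/\pi(1)-1\big)\le4\varepsilon^2.
\]
The divergence between the two transcripts of the test is thus at most $4\varepsilon^2r=1/36$. Their total variation distance is below $1/8$.

Let $\mathcal E$ be the event that the test accepts after at most $8r$ probes. Lemma \ref{lem-test} and Markov's inequality give $\mathbb P_0(\mathcal E)\ge9/10-1/8$, so $\mathbb P_1(\mathcal E)\ge0.65$. On $\mathcal E$ there are at most $9r$ runs and $16r$ padding entries. Before overwriting, the entries therefore sum to at least $-25r$, and at least $(T-25r)/2\ge T/4$ entries of runs are nonpositive.

Realize the overwriting of these nonpositive entries by a sequence of independent coins, used in order. By Chebyshev's inequality, the first $\lceil T/4\rceil$ coins give at least $\varepsilon T/8$ overwrites with probability at least $1-16/(\varepsilon T)\ge1/2$. So with probability at least $0.15$ under $\mathbb P_1$, the test accepts and $\sum_tx_t\ge\varepsilon T/8-25r$. Lemma \ref{lem-test} gives $\varepsilon T/8-25r\le\rho$, and hence $\varepsilon T\le208\rho$. \carre

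\subsection{Proof of Theorem \ref{th-net}}
\label{app-net}
\textit{The network.} Let $\ell=\lceil\log_2T\rceil+2$ and $W=\lceil(2\ell T)^{2/3}\rceil$. For large $T$ we have $W\le T\le2^{\ell-1}-\ell$. So we can fix a set $Z$ of $W$ vectors $z\in\{0,1\}^\ell$ whose weight $|z|$ is odd and at least $3$.

There are $\ell$ \textit{leaves} of capacity $2$, a \textit{hub} of capacity $\ell+3$, and an \textit{auxiliary} server of capacity $3$. The costs are as follows.
\begin{itemize}
\item Reserving $a$ units costs $a$ at a leaf and $2a-1$ at the other two servers.
\item Blocking $y$ jobs costs $y$. At the hub it costs an extra $1/2$ when $y$ is odd.
\item Transfers out of the hub are free. All other transfers cost $2$ per job.
\end{itemize}
Set $v=\ell/2+3+(1-W^{-1/2})/4$. We may take $\Theta=4\ell+10$.

For $z\in Z$ and a sign $\sigma=(-1)^\xi$ with $\xi\in\{0,1\}$, let $b(z,\sigma)$ request $2-z_i$ jobs at leaf $i$, $2+|z|+\xi$ jobs at the hub, and $3-\xi$ jobs at the auxiliary server. The total is always $B=2\ell+5$.

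Call a reservation \textit{blind} if it equals $1$ at the hub and at the auxiliary server. Call it a \textit{probe} otherwise. A blind reservation is described by $\alpha\in\{0,1\}^\ell$, with $1+\alpha_i$ units at leaf $i$. The leaves then have $\langle\alpha,z\rangle$ spare units. The blocking cost of the hub is strictly increasing, and other transfers cost more than they save. So the unique optimum fills all spare units from the hub and makes no other transfer.

The hub then blocks $1+|z|+\xi-\langle\alpha,z\rangle\ge1$ jobs, and the auxiliary server blocks $2-\xi\ge1$. Hence the feedback does not depend on $\sigma$. All reserved units are used and $|z|$ is odd. With $\chi_z(\alpha)=(-1)^{\langle\alpha,z\rangle}$, a blind $a$ therefore satisfies
\begin{equation}
\label{eq-blind}
C_R(a)+C(a,b(z,\sigma))=B+\big(1-\sigma\chi_z(\alpha)\big)/4.
\end{equation}
For a probe, $C_R(a)\ge\sum_na_n+1$ and $C\ge B-\sum_na_n$, so $C_R+C\ge B+1$.

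\textit{The benchmark.} Fix any signs $(\sigma_z)_{z\in Z}$. Let $F=\sum_z\sigma_z\chi_z$, and let $P^\circ$ be the distribution on blind reservations that is proportional to $F^+=(F+|F|)/2$. Write $\E_\alpha$ for the uniform average. Complementing all bits of $\alpha$ preserves $|F|$ and negates $\chi_y$ whenever $|y|$ is odd. So for such $y$,
\[
\E_{P^\circ}[\chi_y]=\E_\alpha[F\chi_y]\,/\,\E_\alpha|F|.
\]
The characters are orthonormal, so this is $0$ when $|y|=1$. Hence $C_R(P^\circ)=2+3\ell/2$. Moreover $\E_\alpha|F|\le\sqrt W$, so $\sigma_z\E_{P^\circ}[\chi_z]\ge W^{-1/2}$ for all $z\in Z$. By \eqref{eq-blind}, $C(P^\circ,b(z,\sigma_z))\le v$.

Thus $P^\circ$ is $K$-feasible for every $K$ on any sequence $b^t=b(z_t,\sigma_{z_t})$. Let $\Pi=\sum_tP^t(\text{probe})$ and $\phi_t(z)=\sum_\alpha P^t(\alpha)\chi_z(\alpha)$, where the latter sum is over blind reservations. Since $C_R(P^\circ)+v=B+(1-W^{-1/2})/4$,
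\begin{equation}
\label{eq-lag}
4(R_T^K+\Upsilon_T)\ge\frac{T}{\sqrt W}+3\Pi-\sum_t\sigma_{z_t}\phi_t(z_t).
\end{equation}

\textit{The requests.} Draw all signs $\sigma_z$ and all $z_t\in Z$ independently and uniformly. Give the policy $z_t$ after every slot and $\sigma_{z_t}$ after every probe; this determines its feedback. Let $M$ be the number of probes, and $O$ the set of $z$ whose sign is ever revealed. We use four events.
\begin{enumerate}
\item Given the signs and the past, $z_t$ is uniform. By Azuma's inequality, except with probability $e^{-9/2}$,
\[
\sum_t\sigma_{z_t}\phi_t(z_t)\le\frac1W\sum_t\sum_{z\in Z}\sigma_z\phi_t(z)+3\sqrt T.
\]
\item Given the seed and the whole transcript, the signs outside $O$ are uniform. So $\sum_t\sum_{z\notin O}\sigma_z\phi_t(z)\le0$ with probability at least $1/2$.
\item For fixed $\alpha$, the values $\sigma_z\chi_z(\alpha)$, in order of discovery, are fair signs $\epsilon_1,\epsilon_2,\ldots$ given the past. Let $\kappa=2W/T$, and apply Ville's inequality to $\exp(\kappa\sum_{i\le j}\epsilon_i-\kappa^2j/2)$. Except with probability $2^\ell e^{-2\ell}$, every $\alpha$ satisfies $\sum_{z\in O}\sigma_z\chi_z(\alpha)\le\kappa M/2+2\ell/\kappa$. In that case
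\[
\frac1W\sum_t\sum_{z\in O}\sigma_z\phi_t(z)\le M+\frac{\ell T^2}{W^2}.
\]
\item By Lemma \ref{lem-mart}, $M\le2\Pi+3$ except with probability $e^{-3}$.
\end{enumerate}
All four hold together with probability greater than $0.4$. Our choice of $W$ gives $\ell T^2/W^2\le T/(2\sqrt W)$. On these events, \eqref{eq-lag} therefore yields
\[
4(R_T^K+\Upsilon_T)\ge\frac{T}{2\sqrt W}-3\sqrt T-3.
\]
The right side is $\Omega(T^{2/3}(\log T)^{-1/3})$, and the guarantee fails with probability at most $1/10$. \carre

\subsection{Proof of Theorem \ref{th-up1}}
\label{app-up1}
An audited slot adds at most $1$ to the reservation cost and never increases $C$. We therefore count the audited slots and then analyze the planned sequence. Let $J=\lfloor T/K\rfloor$, and let $G_j(Q)\le K$ be the sum of $C(Q,b^t)-v$ over block $j$. The candidate $\bar a$ is never deleted, so $w_j$ is well defined. Under either hypothesis, the requests of a block are independent of its audit, given the past.

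\textit{Number of audits.} Block $j$ has $X_j\le\min\{K,3L/\theta_j^2\}$ audited slots. The variable $\theta_j$ has density at most $K/H$ on $[H/T,\infty)$. Hence
\begin{align*}
\sum_j\E X_j&\le\frac TH\int_{H/T}^\infty\min\{K,3L/\theta^2\}\,d\theta\\
&\le\frac TH\min\big\{2\sqrt{3LK},\,3LT/H\big\}\le\bar M.
\end{align*}
Also $X_j\le\min\{K,3LT^2/H^2\}\le\bar M$, since a minimum is at most the geometric mean. The $X_j$ are independent. By Lemma \ref{lem-mart}, $\sum_jX_j\le(2+\lambda)\bar M$ except with probability $\delta/3$.

\textit{Deletions.} Apply Hoeffding's inequality to each block and each $a\in\cR$. Except with probability $2T|\cR|e^{-L}\le\delta/3$, every sample mean is within $\theta_j/2$ of its block mean. By linearity, this extends to all distributions. A $K$-feasible $Q$ is then never deleted. On the other hand, every surviving $Q$ with $G_j(Q)>K\theta_j$ is deleted; here $\theta_j<1$, so the block is audited. Thus
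\[
Y_j:=w_j\{Q:G_j(Q)>K\theta_j\}\le\omega_j.
\]
Since $G_j(Q)\le H$, the mean of $Y_j$ given the past and the requests of block $j$ is
\[
\mu_j=\sum_Qw_j(Q)\frac{(G_j(Q)-KH/T)^+}{H}\ge\frac{G_j(\bar Q_j)^+}{H}-\frac KT.
\]
By Lemma \ref{lem-mart}, outside a further event of probability $\delta/3$, every $j$ satisfies
\begin{equation}
\label{eq-hidden}
\sum_{i<j}G_i(\bar Q_i)^+\le H+2H\Big(\lambda+\sum_{i<j}\omega_i\Big).
\end{equation}

\textit{Violation.} Let $t$ lie in a block $j$ that is not safe. Each earlier safe slot contributes $-v$ to the planned violation. Together they contribute at most $-2H(1+\lambda+\sum_{i<j}\omega_i)$. The other earlier blocks contribute at most the right side of \eqref{eq-hidden}, and the current block contributes at most $K\le H$. The total is at most $0$. In every other slot the cumulative violation decreases. So it is never positive.

\textit{Regret.} Let $V_j=\sum_Qe^{-\beta jKC_R(Q)}$, summed over the candidates that survive block $j$. Then $V_0=|\cQ|$, and Jensen's inequality gives
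\[
\frac{V_j}{V_{j-1}}=\frac{1-\omega_j}{\sum_Qw_j(Q)e^{\beta KC_R(Q)}}\le e^{-\omega_j-\beta KC_R(\bar Q_j)}.
\]
A $K$-feasible $Q$ survives, so $V_J\ge e^{-\beta TC_R(Q)}$. Hence
\[
K\sum_jC_R(\bar Q_j)\le TC_R(Q)+\Big(\log|\cQ|-\sum_j\omega_j\Big)\Big/\beta.
\]
There are at most $K+(1+\lambda+\sum_j\omega_j)/\beta$ safe slots, and fewer than $K$ slots after block $J$. Each costs at most $1$. When these costs are added, the terms $\sum_j\omega_j$ cancel. The planned regret is at most $(\log|\cQ|+1+\lambda)/\beta+2K\le r_0$. \carre

\subsection{Proof of Corollary \ref{coro}}
\label{app-coro}
Take $\delta=1/10$, so that $L$ is of order $\log T$. For the pure benchmark, use $\cQ=\cR$ and $H=K+(KL)^{1/4}\sqrt T$.

For the mixed benchmark, let $\cQ$ consist of the distributions whose masses are multiples of $1/T$. Then $\log|\cQ|\le|\cR|\log(T+1)$. Round the masses of $P_*^K$ down, and move the remainder to $\bar a$. The result is a $K$-feasible member of $\cQ$, and its cost over $T$ slots exceeds that of $P_*^K$ by at most $|\cR|$. So the planned regret is at most
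\[
r_1:=r_0+|\cR|=O(H\log T).
\]
The choice $H=K+(K/L)^{1/4}\sqrt T$ completes 1).

For 2), use the same $\cQ$ with $H=r+u$. The hypothesis gives $\sqrt K\,T/H\le r$ if $r\ge K$, and $T^2/H^2\le r$ otherwise. In both cases $\bar M\le4Lr$. If $u\le r$, Theorem \ref{th-up1} already gives the claim.

Suppose that $u>r$. Let $a_0$ be the cheapest reservation, and let $\Delta>0$ be its cost advantage over the next cheapest. Replace $\hat P^t$ by $a_0$ until the accumulated saving $\sum_t(C_R(\hat P^t)-C_R(a_0))$ reaches $r_1$. Keep the audits, so that the weights, the deletions and the safe blocks are unchanged.

The new planned regret is at most $0$, because either the saving reaches $r_1$ or $a_0$ is always planned. With the audits, the regret is $O(Lr)$. Each replacement raises $C$ by at most $1-\hat P^t(a_0)$ and saves at least $\Delta(1-\hat P^t(a_0))$. So the violation is at most $(r_1+1)/\Delta=O(u\log T)$. \carre

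\subsection{Proof of Theorem \ref{th-up2}}
\label{app-up2}
Note that $L=p^3T$ and $1/p\le pT$. Let $y_t\in[0,1]$ be one of the $|\cR|+2$ sequences $C(a,b^t)$ for $a\in\cR$, $C(\hat P^t,b^t)$, and $1$. Each $y_t$ is determined before $I_t$ is drawn. Put $X_t=(I_t/p-1)y_t$. It has conditional mean $0$ and conditional variance at most $1/p$, and $|X_t|\le1/p$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm p^2X_t}$ is at most $e^{p^3}$. By Markov's inequality, on a given interval,
\begin{equation}
\label{eq-conc}
\textstyle\big|\sum_tX_t\big|\le2pT
\end{equation}
except with probability $2e^{-L}$. So with probability at least $1-\delta$, \eqref{eq-conc} holds for all intervals and all these sequences. We work on this event. Taking $y_t=1$ shows that there are $M\le3pT$ audits.

\textit{Alarms.} The polytope $\{P:C_R(P)\le\gamma\}$ has at most $|\cR|^2\le e^{2L}$ vertices. Exponential weights with rate $\eta$, over $n$ experts and $M$ rounds of losses in $[0,1]$, has regret at most $\log(n)/\eta+\eta M/8$ \cite[Theorem 2.2]{plg}. Here $\eta=2p$, so this is at most $2p^2T$.

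Suppose that $C_R(P_*^K)\le\gamma$. With all sums taken over $s<i\le t$,
\begin{align*}
\textstyle\sum_iI_iC(\hat P^i,b^i)/p&\le\textstyle\sum_iI_iC(P_*^K,b^i)/p+2pT\\
&\le\textstyle\sum_iC(P_*^K,b^i)+4pT\\
&\le(t-s)v+K+4pT.
\end{align*}
The last step splits the interval into windows of length $K$ and a shorter remainder. So no alarm occurs in this phase. It follows that $\gamma_0\le C_R(P_*^K)$ at all times.

\textit{Violation.} Within a phase, the alarm statistic never exceeds $K+4pT+1/p$. By \eqref{eq-conc}, the planned violation accumulated after slot $s$ is at most $K+7pT\le vD$. The first $D$ slots of the phase contribute $-vD$. Hence $\Upsilon_t\le0$ for all $t$.

\textit{Regret.} We claim that at the end $t$ of each phase, the total planned cost is at most $t\gamma_0+2Dh$. Here $h$ counts the phases so far that had no alarm. By induction, and with the values of $\gamma_0$ and $h$ from the start of the phase, the cost is at most
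\[
s\gamma_0+2Dh+D+(t-s)\gamma=t\gamma+2Dh.
\]
After an alarm $\gamma_0$ becomes $\gamma$, so the claim holds. Without an alarm, $t\le2s$ gives $t\gamma\le t\gamma_0+2D$, so it holds again. A last phase that is cut off before slot $s$ adds at most $D$.

Each completed phase without an alarm at least doubles the elapsed time, so $h\le1+\log_2T$. The planned regret is thus at most $2D(1+\log_2T)$, and the audits add at most $3pT$. \carre

\begin{thebibliography}{99}
\bibitem{src} A. Sid-Ali, I. Lambadaris, Y. Q. Zhao, G. Shaikhet, and S. Kheradmand, ``Online optimization for randomized network resource allocation with long-term constraints,'' arXiv:2305.15558, 2023.
\bibitem{src2} A. Sid-Ali, A. Asgharnia, I. Lambadaris, Y. Q. Zhao, and G. Shaikhet, ``Online optimization for randomized network resource allocation with long-term constraints,'' arXiv:2612.33280, 2026.
\bibitem{mty} S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, ``Online learning with sample path constraints,'' \textit{J. Mach. Learn. Res.}, vol. 10, 2009.
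\bibitem{cold} N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, ``Cautious regret minimization: Online optimization with long-term budget constraints,'' in \textit{Proc. ICML}, 2019, pp. 3944--3952.
\bibitem{ny} M. J. Neely and H. Yu, ``Online convex optimization with time-varying constraints,'' arXiv:1702.04783, 2017.
\bibitem{ewa} A. Sid-Ali, I. Lambadaris, Y. Q. Zhao, G. Shaikhet, and A. Asgharnia, ``Exponentially weighted algorithm for online network resource allocation with long-term constraints,'' arXiv:2405.02373, 2024.
\bibitem{brav} M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, ``A new benchmark for online learning with budget-balancing constraints,'' arXiv:2503.14796, 2025.
\bibitem{agg} V. Aggarwal, ``Constrained online learning with noisy constraint values,'' arXiv:2609.06921, 2026.
\bibitem{lmn} G. Lugosi, M. G. Markakis, and G. Neu, ``On the hardness of inventory management with censored demand data,'' arXiv:1710.05739, 2017.
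\bibitem{apple} D. P. Helmbold, N. Littlestone, and P. M. Long, ``Apple tasting,'' \textit{Inform. Comput.}, vol. 161, 2000.
\bibitem{label} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, ``Minimizing regret with label efficient prediction,'' \textit{IEEE Trans. Inform. Theory}, vol. 51, 2005.
\bibitem{pm} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, ``Regret minimization under partial monitoring,'' \textit{Math. Oper. Res.}, vol. 31, 2006.
\bibitem{gold} O. Goldreich, \textit{Introduction to Property Testing}. Cambridge University Press, 2017.
\bibitem{plg} N. Cesa-Bianchi and G. Lugosi, \textit{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\end{thebibliography}

\end{document}
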